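# Adjoint-Compatible Surrogates within a Constant Factor of the Expected Information Gain for Arbitrary Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint-based experimental design for controlled differential equations needs a criterion that can be computed from finitely many auxiliary states. We study how closely such a criterion can follow the expected information gain (EIG) when nothing is assumed about the nonlinearity of the model or the law of the noise. For any prior supported on $N$ nodes, we construct a tilting surrogate that lies between $1$ and $87$ times the EIG, for every model, likelihood and measurement budget. With equal prior weights it has $N^{O(\log N)}$ states. Its auxiliary states feed back into their own dynamics, and we show that this feedback is necessary at that size. Among time-additive criteria with $n$ states, which include the Fisher-based criteria, the best worst-case ratio is of order $\log N/\log\log n$. A constant ratio in that class therefore requires $\exp(N^{\Omega(1)})$ states.

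## 1 Introduction

Optimal experimental design for a dynamical system chooses a control and a measurement schedule so that the data are informative about an unknown parameter. Criteria based on the Fisher information suit this task computationally. The information matrix is an integral along the trajectory, so it can be appended to the state and differentiated by adjoint methods [2]. The expected information gain [3] accounts for the whole prior, but it couples all measurements through the posterior.

De Montella and Sager [1] proposed replacing the EIG by surrogates with the structure of an optimal control problem. Their instantaneous surrogate adds up the information of individual measurements, and is within a factor $K$ of the EIG for $K$ measurements. Their Gaussian tilting surrogate reweights the prior according to the information already accumulated, and is exact for linear-Gaussian models. Neither has a guarantee that is uniform in both the model and the budget. This raises two questions. Does an adjoint-compatible surrogate with such a guarantee exist? Is a mechanism such as tilting needed to obtain it?

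Existing bounds do not settle these questions. Haussler and Opper [4] and Kolchinsky and Tracey [5] bracket mutual information using pairwise Hellinger-type and Kullback–Leibler divergences. The two sides are comparable for fixed measurements in Gaussian noise, but can be arbitrarily far apart for general likelihoods. Bounds from logarithmic Sobolev inequalities [6, 7] require smooth densities, and their tightness depends on the departure from the linear-Gaussian case. Deterministic surrogate dynamics for random measurement times have been developed for Kalman filtering [8].

We answer both questions for priors represented by $N$ weighted nodes, as in the computational formulation of [1].

- **A uniform guarantee is possible.** Theorem 1 gives an explicit tilting surrogate with $J_{\rm EIG}\le J\le 87\,J_{\rm EIG}$. It covers heavy-tailed, bounded, discrete and non-additive noise. Its dimension does not depend on the budget, the time grid or the number of sensors, and is $N^{O(\log N)}$ for equal weights.
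- **Time-additive criteria need exponentially many states.** Theorem 2 determines their optimal ratio up to a universal constant. With polynomially many states it is of order $\log N/\log\log N$.

Several ingredients come from other areas. Lemma 1 is an information-theoretic version of an extension of submodular functions used by Calinescu, Chekuri, Pál and Vondrák [10]. Information under Poisson sampling is studied in [9]. Our reweighting is an averaged form of the Soft-Bayes update [11]. The lower bound uses the generalized discrepancy method of Klauck and Razborov, as developed by Sherstov [12], and moment matching of the kind used in entropy estimation [13]. The main new step in Theorem 1 is to replace each surprising observation by a single prior node, and to show that the total cost of these replacements is a constant multiple of the EIG.

The results concern what is achievable in principle. The constant is not optimized, the construction is large, and no numerical experiments are reported. All guarantees refer to the EIG of the node prior.

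Section 2 fixes the setting and Section 3 constructs the surrogate. Section 4 proves both theorems, and Section 5 states the resulting control problem. Two elementary lemmas are deferred to the appendix.

## 2 Problem Formulation

### 2.1 Model and observation setting

**Dynamical model.** The prior gives weights $m_k>0$ to nodes $\theta_1,\dots,\theta_N$. We identify the parameter $\theta$ with its index in $[N]=\{1,\dots,N\}$ and put
$$B=\log(1/\min_k m_k).$$
A control $u$ produces trajectories $\dot x_k=f(x_k,u,\theta_k,t)$ on $[0,T]$. Given $\theta=k$, a measurement by sensor $d$ at time $t$ has an arbitrary density $p_d(y\mid x_k(t))$ with respect to a $\sigma$-finite measure $dy$. Measurements are independent given $\theta$.

**Sampling design.** We consider two kinds of non-adaptive design.

- In a *grid design*, sensor $d$ is activated at time $t_i$ with probability $w_{i,d}\in[0,1]$, independently over $(i,d)$. This includes binary designs and their relaxation in [1].
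- In a *continuous design*, sensor $d$ is activated at the points of an independent Poisson process with integrable rate $w_d(t)\ge0$. This is the limit of that relaxation when the grid is refined at a fixed budget.

The data $Y$ record which measurements were taken and their values. To treat both cases together, write
$$\omega=(t,d,y),\qquad p_k(\omega)=p_d(y\mid x_k(t)),\qquad \Lambda(d\omega)=dt\,\Lambda_t(d,dy),$$
where $\Lambda_t$ puts the measure $w_d(t)\,dy$ on sensor $d$. For a grid design, $t$ runs through one unit interval per grid point, on which the weights and likelihoods are held fixed, and $T$ is the number of grid points. In both cases $\int p_k\,d\Lambda=K$ for all $k$, where $K$ is the expected number of measurements.

### 2.2 Design objectives

The target is $J_{\rm EIG}(w,u)=I(\theta;Y)$, abbreviated to $I$. A criterion $J$ has *ratio* $\alpha$ if $I\le J\le\alpha I$ for all designs.

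An *adjoint-compatible criterion with $n$ states* has the form
$$\dot z=\sum_d w_d(t)\,A_d(t,z;u),\qquad z(0)=0\in\mathbb R^n,\qquad J=\Phi(z(T)).$$
The functions $A_d$ may involve the node trajectories and their sensitivities. The criterion is *time-additive* if the $A_d$ are integrable in $t$ and do not depend on $z$. Fisher-based criteria, the instantaneous surrogate and functions of accumulated pairwise divergences are time-additive for continuous designs.

For $x,y\ge0$ and a probability vector $\rho$, define
$$\delta(x,y)=x\log\frac xy-x+y,\qquad 
\operatorname{Ent}_\rho(p)=\sum_k\rho_k\,\delta(p_k,\langle\rho,p\rangle),\qquad 
\mathcal E(\rho)=\int\operatorname{Ent}_\rho(p)\,d\Lambda .$$
Thus $\mathcal E(\rho)$ is the sum of the informations of the individual measurements under the prior $\rho$. We will use the identity
$$\sum_k\rho_k\,\delta(p_k,y)=\operatorname{Ent}_\rho(p)+\delta(\langle\rho,p\rangle,y).\tag{1}$$

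**Lemma 1 (Side information).**

(a) Let $U$ be a random variable with $U$ and $Y$ independent given $\theta$, and let $\rho_U$ be the posterior of $\theta$ given $U$. For any nonnegative functions $q_U(\omega)$,
$$I\le I(\theta;U)+\mathbb E\,\mathcal E(\rho_U)\le I(\theta;U)+\mathbb E\int\delta(p_\theta,q_U)\,d\Lambda .$$

(b) If $Z$ is the outcome of an independent repetition of the experiment with the same $\theta$, then $I(\theta;Z)=I$ and $\mathbb E\,\mathcal E(\rho_Z)\le I$.

*Proof.* We have $I\le I(\theta;U)+I(\theta;Y\mid U)$. The activations are independent of $\theta$, and information is subadditive over conditionally independent measurements. Hence $I(\theta;Y\mid U)\le\mathbb E\,\mathcal E(\rho_U)$. The second inequality in (a) follows from (1).

For (b), split $Y$ into conditionally independent parts $Y_i$, and split $Z$ in the same way. Then
$$\sum_i I(\theta;Y_i\mid Z)\le\sum_i I(\theta;Y_i\mid Z_{<i})=\sum_i I(\theta;Y_i\mid Y_{<i})=I .$$
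For a grid design, take one part per sensor and grid point. The left side is then $\mathbb E\,\mathcal E(\rho_Z)$. For a continuous design, assign each measurement uniformly to one of $n$ parts. Keeping only the event that a part contains exactly one measurement bounds the left side below by $e^{-K/n}\,\mathbb E\,\mathcal E(\rho_Z)$. Let $n\to\infty$. ∎

## 3 An adjoint-compatible surrogate of the expected information gain

Lemma 1(a) bounds the EIG by the cost of selecting a predictor $q_U$ plus its prediction loss. We build a finite family of predictors that can be propagated without observing any data.

Each predictor starts from the likelihood of one node, its *anchor*. This is adequate for observations that are at most twice as likely under $\theta$ as under the anchor. The remaining, surprising observations are divided into stages of expected size at most one. After each stage, the prior is tilted by the average Bayes factor of the observations that another node, the *guide*, would have produced.

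### 3.1 Staged tilting of the prior

Fix a depth $M\ge1$. Choose smooth functions $\varphi_1,\dots,\varphi_M:[0,\infty)\to[0,1]$ such that $\varphi_j$ vanishes outside $[j-1,j)$. We require $\varphi=\sum_j\varphi_j$ to equal $1$ on $[0,M]$, except within distance $1/(8(B+M))$ of a positive integer. Then
$$\int_0^\lambda(1-\varphi(c))\,dc\le\frac{\lambda}{4(B+M)}\qquad(0\le\lambda\le M).\tag{2}$$

A *scenario* is a tuple $e=(a,b_1,\dots,b_M)$ with anchor $a\in[N]$ and guides $b_j\in[N]\cup\{\varnothing\}$. For each scenario we introduce states $c_k$, $C_k^j$, $L_k$, all initially zero, and set
$$g_k=(p_k-2p_a)_+,\qquad g_k^j=\varphi_j(c_k)\,g_k,\qquad g^j_\varnothing=0,$$
$$\nu_k^j=m_k\prod_{i<j}\frac{1+C_k^i}{2},\qquad 
r=\sum_{j=1}^M\langle\nu^j,g^j\rangle+\sum_k m_ke^{-c_k}g_k .$$
With the convention $0/0=0$, the dynamics are
$$\dot c_k=\int g_k\,d\Lambda_t,\qquad 
\dot C_k^j=\int\frac{g^j_{b_j}\,g^j_k}{\langle\nu^j,g^j\rangle}\,d\Lambda_t,\qquad 
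\dot L_k=\int\delta(p_k,\,p_a+r)\,d\Lambda_t .\tag{3}$$
Here $c_k$ is the clock that determines the stage of node $k$, and $\nu^j$ is the tilted prior used in stage $j$. The state $L_k$ is the loss of the predictor $p_a+r$ when $\theta=k$.

The system is triangular and can be solved by successive integration. The loss is finite because
$$p_k\le\max\{2,\,e^{c_k}/m_k\}\,(p_a+r).\tag{4}$$
Since $c_k$ depends only on $a$, and $C_k^j$ only on $(a,b_1,\dots,b_j)$, there are at most $4(N+1)^{M+2}$ distinct states.

**Lemma 2 (Mass of the tilted weights).** In (3), each $\nu^j$ may be replaced by its terminal value. These values satisfy $\sum_k\nu_k^j\le1$ for $j\le M+1$, and
$$\int r\,d\Lambda\le3\sum_km_k\bigl(1-e^{-c_k(T)}\bigr)+\#\{j:b_j\ne\varnothing\}.$$

*Proof.* The weight $\nu_k^j$ occurs only multiplied by $g_k^j$. When $g_k^j>0$ we have $c_k\ge j-1$, so every $C_k^i$ with $i<j$ has reached its terminal value.

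Next, $\int g_k^j\,d\Lambda=\int_0^{c_k(T)}\varphi_j\le1$. Therefore
$$\sum_k\nu_k^jC_k^j=\int g^j_{b_j}\,d\Lambda\le\mathbf 1\{b_j\neq\varnothing\},$$
and $\sum_k\nu^j_k\le1$ follows by induction.

Write $\nu^j=2^{1-j}m+\tilde\nu^j$ with $\tilde\nu^j\ge0$. The total masses satisfy $|\tilde\nu^1|=0$ and $|\tilde\nu^{j+1}|\le\frac12(|\tilde\nu^j|+\mathbf 1\{b_j\ne\varnothing\})$. Hence the $\tilde\nu^j$ contribute at most $\#\{j:b_j\ne\varnothing\}$ to $\int r\,d\Lambda$. The remaining terms contribute at most
$$\sum_k m_k\int_0^{c_k(T)}\bigl(2^{-\lfloor c\rfloor}+e^{-c}\bigr)\,dc .$$
Finally, $\int_0^\lambda2^{-\lfloor c\rfloor}dc\le2(1-e^{-\lambda})$. This holds at integers, and between integers the left side is affine while the right side is concave. ∎

From now on, $\nu^j$, $C_k^j$ and $L_k=L_k^e$ denote terminal values.

### 3.2 The terminal objective

Define
$$J_M(w,u)=\min_\pi\Bigl\{-\sum_km_k\log\Bigl(\pi_k+\sum_e\pi_e\exp(-L_k^e)\Bigr)\Bigr\},\tag{5}$$
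where $\pi$ ranges over probability vectors on the disjoint union of the nodes and the scenarios. This is a convex rate–distortion problem [14]. The Gibbs variational formula gives
$$J_M=\min_U\bigl\{I(\theta;U)+\mathbb E\,L_\theta^U\bigr\}.\tag{6}$$
Here the random variable $U$ is either a scenario or the true node $\theta$, and the loss in the latter case is zero.

## 4 Error Analysis of the Surrogate Objectives

### 4.1 A universal bound for the staged tilting surrogate

**Theorem 1 (Constant-factor approximation).** For every model, node prior, control, and grid or continuous design,
$$J_{\rm EIG}\le J_M\le\Bigl(75+\frac{12(B+2)}{M}\Bigr)J_{\rm EIG}.$$
In particular, $M=\lceil B\rceil+2$ gives ratio $87$. For equal prior weights this uses $N^{O(\log N)}$ states. If $K\le M$, the upper bound also holds with the constant $72$, whatever the weights.

*Proof.* The lower bound follows from (6) and Lemma 1(a). Use the predictor $p_a+r$ when $U$ is a scenario and $p_U$ when it is a node.

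For the upper bound, we construct a suitable $U$ in (6). The random variables below are used only in the analysis.

*Step 1. Choice of the anchor.* Let $Z$ be an independent repetition of the experiment and put $\rho=\rho_Z$. Draw $a$ from $\rho$, independently of $\theta$ given $Z$. For this anchor, write $\lambda_k=c_k(T)$ and $\lambda=\lambda_\theta$. Define
$$A=\{\omega:\langle\rho,p\rangle>4p_a\},\qquad \chi=\bigl(\sqrt{\langle\rho,p\rangle}-\sqrt{p_a}\bigr)^2 .$$
Lemmas 1(b) and 3(a) give $\mathbb E\int\chi\,d\Lambda\le\mathbb E\,\mathcal E(\rho)\le I$. On $A$ we have $p_a\le\chi$ and $\langle\rho,p\rangle\le4\chi$. Moreover, Lemma 3(b) gives
$$\mathbb E[g_\theta\mid Z]\le4\operatorname{Var}_\rho(\sqrt p)\le4\,\mathbb E[\chi\mid Z].$$
It follows that
$$V:=\mathbb E\int_A\langle\rho,p\rangle\,d\Lambda\le4I,\qquad \mathbb E\lambda\le4I.\tag{7}$$

*Step 2. Nodes that need more than $M$ stages.* Let $G=\{\lambda\le M\}$. Put $S=0$ on $G$ and $S=\theta$ otherwise. Set $Z_0=(Z,a,S)$ and $D=I(\theta;Z_0)$, so that $D=I+H(S\mid Z,a)$. By Lemma 3(d) and (e),
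$$H(S\mid Z,a)\le\mathbb E\sum_{k:\lambda_k>M}\rho_k\Bigl(1+\log\frac1{\rho_k}\Bigr)\le(B+2)\,\mathbb P(G^c)+\mathbb E\sum_k\delta(\rho_k,m_k).$$
The last expectation is $I(\theta;Z)=I$. Markov's inequality and (7) yield
$$D\le\Bigl(2+\frac{4(B+2)}M\Bigr)I.\tag{8}$$
If $K\le M$, then $G$ always occurs and $D=I$.

*Step 3. Choice of the guides.* Given $(\theta,Z_0)$, draw $\omega_1,\dots,\omega_M$ independently as follows. On $G$, the variable $\omega_j$ has the subprobability density $\mathbf 1_A\,g_\theta^j$ with respect to $\Lambda$, and equals $\varnothing$ with the remaining probability. On $G^c$, every $\omega_j$ equals $\varnothing$.

If $\omega_j=\varnothing$, put $b_j=\varnothing$. Otherwise draw $b_j$, with fresh randomness, from the posterior of $\theta$ given $(Z_0,\omega_1,\dots,\omega_j)$. Take
$$U=(a,b_1,\dots,b_M)\ \text{ on }G,\qquad U=\theta\ \text{ on }G^c.$$
Let $\mathcal F_j$ be generated by $Z_0$ and $(\omega_i,b_i)_{i\le j}$. The guides carry no further information about $\theta$, so
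$$I(\theta;U)\le I(\theta;\mathcal F_M)=D+R,\qquad R:=I(\theta;\omega_1,\dots,\omega_M\mid Z_0).\tag{9}$$

Let $j^*$ be the last index with $\omega_j\ne\varnothing$, or $0$ if there is none. We have $\mathbb P(j^*\ge j\mid\theta,Z_0)\le\min\{1,(\lambda-j+1)_+\}$. Summing over $j$ gives
$$\mathbb Ej^*\le\mathbb E\lambda\le4I.\tag{10}$$

To bound $R$, note that the nonempty $\omega_j$ have increasing times, because $c_\theta$ is nondecreasing. On such configurations with points in $A$, consider the reference density
$$2^{-j^*}e^{-v}\prod_{j:\omega_j\ne\varnothing}\langle\rho,p\rangle(\omega_j),\qquad v=\int_A\langle\rho,p\rangle\,d\Lambda .$$
Its total mass is at most one. Indeed, the sum of $2^{-\max X}$ over all $n$-element sets $X$ of positive integers is one, and the integral over $n$ time-ordered points is at most $v^n/n!$.

The true density given $(\theta,Z_0)$ is at most $\prod_{j:\omega_j\neq\varnothing} g_\theta^j(\omega_j)$. Mutual information is at most the expected log-ratio to any such reference. Since $\sum_jg_\theta^j\le p_\theta$,
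$$R\le\mathbb E\int_Ap_\theta\log_+\frac{p_\theta}{\langle\rho,p\rangle}\,d\Lambda+V+(\log2)\,\mathbb Ej^* .$$
Using $x\log_+(x/y)\le\delta(x,y)+x$, the first term is at most $I+V$. Hence
$$R\le(9+4\log2)I\le12I.\tag{11}$$

*Step 4. Prediction error is paid for by growth of the weight of $\theta$.* Let $\rho^j$ be the posterior of $\theta$ given $\mathcal F_{j-1}$. The event $G$, the set $A$, the functions $g_k^j$ and the vector $\nu^j$ are all $\mathcal F_{j-1}$-measurable. Therefore
$$\ell_j:=\mathbb E\,\mathbf 1_G\int_Ag_\theta^j\log\frac{g_\theta^j}{\langle\nu^j,g^j\rangle}\,d\Lambda
=\mathbb E\,\mathbf 1_G\int_A\operatorname{Ent}_{\rho^j}(g^j)\,d\Lambda+\Delta_j,$$
where
$$\Delta_j=\mathbb E\,\mathbf 1_G\int_A\langle\rho^j,g^j\rangle\log\frac{\langle\rho^j,g^j\rangle}{\langle\nu^j,g^j\rangle}\,d\Lambda .$$
These terms are finite because $\nu^j_k\ge2^{-M}m_k$. The entropy term is at most $I(\theta;\omega_j\mid\mathcal F_{j-1})$, since it omits only the nonnegative contribution of the outcome $\varnothing$. By the chain rule,
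$$\sum_j\ell_j\le R+\sum_j\Delta_j.\tag{12}$$

For $j=1$ we have $\nu^1=m$. Lemma 3(c) and $\int g_k^1\,d\Lambda\le1$ give
$$\int\delta(\langle\rho^1,g^1\rangle,\langle m,g^1\rangle)\,d\Lambda\le\sum_k\delta(\rho_k^1,m_k).$$
The right side has expectation $D$. Since $x\log(x/y)\le\delta(x,y)+x$, we obtain $\Delta_1\le D+V$.

Now let $j\ge2$, condition on $\mathcal F_{j-1}$, and work on $G$. On the event $\omega_j\ne\varnothing$, the triple $(\theta,b_j,\omega_j)$ has density
$$\rho_k^j\rho_l^j\,\mathbf 1_A\,\frac{g_k^j\,g_l^j}{\langle\rho^j,g^j\rangle}$$
at $(k,l,\omega)$. For $k,l$ in the support of $\rho^j$, put $\kappa_{kl}=\int_Ag_k^jg_l^j/\langle\rho^j,g^j\rangle\,d\Lambda$. When $b_j=l$ and $\kappa_{kl}>0$, the definition (3) gives
$$C_k^j\ge\kappa_{kl}\;\mathbb E\Bigl[\frac{\langle\rho^j,g^j\rangle}{\langle\nu^j,g^j\rangle}(\omega_j)\Bigm|\mathcal F_{j-1},\ \theta=k,\ b_j=l\Bigr].$$
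Take logarithms, apply Jensen's inequality, and average. This yields
$$\mathbb E\log(1+C_\theta^j)\ge\Delta_j+\mathbb E\,\mathbf 1_G\sum_{k,l}\rho^j_k\rho^j_l\,\kappa_{kl}\log\kappa_{kl}
\ge\Delta_j-e^{-1}\,\mathbb P(\lambda>j-1).\tag{13}$$
The last step uses $\kappa\log\kappa\ge-1/e$, and the fact that $\kappa_{kl}=0$ when $\lambda_k\le j-1$.

The left sides of (13) telescope. Since $C^j=0$ for $j>j^*$,
$$\sum_{j=1}^M\log(1+C_\theta^j)=\log\frac{\nu_\theta^{j^*+1}}{m_\theta}+j^*\log2 .$$
By Lemma 2, $\nu^{j^*+1}$ is an $\mathcal F_M$-measurable subprobability vector. Gibbs' inequality therefore gives
$$\mathbb E\log\frac{\nu_\theta^{j^*+1}}{m_\theta}\le I(\theta;\mathcal F_M)=D+R .$$
Also $\sum_{j\ge2}\mathbb P(\lambda>j-1)\le\mathbb E\lambda$. Combining these bounds with (7), (10) and (12),
$$\sum_j\ell_j\le2D+2R+(4+4\log2+4/e)I\le2D+2R+9I.\tag{14}$$

*Step 5. The total loss.* By Lemma 3(c), on $A^c$,
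$$\delta(p_\theta,p_a+r)\le\delta(p_\theta,p_a)+r .$$
On $A$, write $p_\theta=\min\{p_\theta,2p_a\}+g_\theta$. Since $\delta(x,y)\le y$ for $x\le2y$,
$$\delta(p_\theta,p_a+r)\le p_a+\delta(g_\theta,r).$$
By (1), Lemma 3(a) and Step 1,
$$\mathbb E\int_{A^c}\delta(p_\theta,p_a)\,d\Lambda+\mathbb E\int_Ap_a\,d\Lambda\le\mathbb E\int\bigl(\operatorname{Ent}_\rho(p)+3\chi\bigr)d\Lambda\le4I.$$

On $G$ we have $r\ge e^{-B-M}g_\theta$, as well as $r\ge\langle\nu^j,g^j\rangle$. At most one $\varphi_j(c_\theta)$ is nonzero at a time, and $\varphi\log(1/\varphi)\le1$. Hence
$$\delta(g_\theta,r)\le r+\sum_jg_\theta^j\log\frac{g_\theta^j}{\langle\nu^j,g^j\rangle}+(B+M)\bigl(1-\varphi(c_\theta)\bigr)g_\theta .$$
By (2) and (7), the last term contributes at most $I$ to the expected loss.

It remains to bound the mass of $r$. Apply the Donsker–Varadhan inequality to the joint law of $(\theta,a)$ and the product of its marginals:
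$$\mathbb E\sum_km_k(1-e^{-\lambda_k})\le-\log\mathbb E\sum_km_ke^{-\lambda_k}\le I(\theta;a)+\mathbb E\lambda\le5I .$$
Lemma 2 and (10) then give $\mathbb E\int r\,d\Lambda\le19I$.

The loss is zero on $G^c$. Adding the contributions and using (14),
$$\mathbb EL_\theta^U\le4I+I+19I+(2D+2R+9I).$$
By (6), (9) and (11), $J_M\le33I+3D+3R\le69I+3D$. The bounds on $D$ in Step 2 complete the proof. ∎

### 4.2 The optimal ratio of time-additive criteria

In (3), the rate at which loss accumulates depends on the states already accumulated. The next theorem shows what is lost without this feedback. It places no restriction on the terminal function $\Phi$.

**Theorem 2 (Time-additive criteria).** Let the prior have $N\ge4$ equally weighted nodes.

1. There is a model with one scalar parameter and one scalar sensor with the following property. For every time-additive criterion with $n$ states, there are continuous designs $w^+,w^-$ with the same budget and the same $z(T)$ such that
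$$J_{\rm EIG}(w^+)\ge(1-e^{-1})\log N-\log(64\ell),\qquad J_{\rm EIG}(w^-)\le17\log\ell+14 .$$
Here $\ell=O(\log(nN))$ is the least positive integer with $2^\ell\ge160\,\ell\,(n+1)N$.

2. Let $P\ge2$ be an integer and $\Gamma=\lceil\log N/\log P\rceil$. Every model admits a time-additive criterion with ratio $16\Gamma$ and at most $\Gamma N(16P^2+1)^P$ states.

Consequently, for large $N$ and $N^3\le n\le2^N$, the best ratio attainable for all models with $n$ states is
$$\Theta\Bigl(\frac{\log N}{\log\log n}\Bigr).$$
For fixed $\alpha$ and large $N$, ratio $\alpha$ requires $n\ge\exp(N^{1/(30\alpha)})$.

*Proof of Part 1.*

*The model.* Take $\dot x=(1,\theta)$, $x(0)=0$ and $\theta_k=k$. Choose disjoint closed time windows in $[1,2]$, one for each $s\in\{\pm1\}^N$. Let the observation function be smooth and equal to $s_k$ near $x_k(t)$ during window $s$. Add noise with any density supported in $(-1,1)$. A measurement in window $s$ then reveals exactly $s_\theta$.

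We use designs with a constant rate on each window, and let $W_s$ be the total rate of window $s$. Then $z(T)$ is linear in $W$. Thus there is a space $\mathcal V$ of functions on $\{\pm1\}^N$, of dimension at most $n+1$, such that the values $\langle F,W\rangle$ for $F\in\mathcal V$ determine $z(T)$ and the budget.

*A family of designs.* Put $Q=16\ell$. Give each node an independent uniform label $(\gamma_k,\eta_k)\in[Q]\times\{\pm1\}$. For fixed labels and $0\le\varepsilon\le1/2$, let $\mu_\varepsilon$ be the law of
$$s_k=\eta_k\,\sigma_{\gamma_k}\,\xi_k .$$
Here $\sigma\in\{\pm1\}^Q$ and $i_0\in[Q]$ are independent and uniform. The signs $\xi_k$ equal $1$, except that each node with $\gamma_k=i_0$ independently has $\xi_k=-1$ with probability $\varepsilon$.

Put $\psi(i)=\sigma_i(1-2\varepsilon\mathbf 1\{i=i_0\})$. For $X\subset[N]$,
$$\hat\mu_\varepsilon(X):=\sum_s\mu_\varepsilon(s)\prod_{k\in X}s_k=\Bigl(\prod_{k\in X}\eta_k\Bigr)\,\mathbb E_\psi\prod_{k\in X}\psi(\gamma_k).$$
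This is a polynomial in $\varepsilon$ of degree at most $|X|$. As functions of the labels, coefficients belonging to different sets $X$ are orthogonal, because of the signs $\eta_k$.

Let $\psi'$ be an independent copy of $\psi$. For $|X|>\ell$,
$$\mathbb E_{\rm labels}\,\hat\mu_\varepsilon(X)^2=\mathbb E\Bigl(\frac1Q\sum_i\psi(i)\psi'(i)\Bigr)^{|X|}\le\Bigl(\frac\ell Q\Bigr)^{\ell/2}=4^{-\ell}.\tag{15}$$
Here the average has absolute value at most one, so its power is bounded by its $\ell$-th absolute power. We then used Khintchine's inequality $\|\sum_i t_i\sigma_i\|_\ell\le\sqrt\ell\,\|t\|_2$.

*A direction the criterion cannot see.* Put $\varepsilon_0=1/N$ and $\varepsilon_i=\varepsilon_0+\frac14(i/\ell)^4$ for $1\le i\le\ell$. With the weights $\beta_i$ of Lemma 4, define
$$v=\frac Q{\varepsilon_0}(\mu_{\varepsilon_0}-\mu_0)-\sum_{i=1}^\ell\beta_i\frac Q{\varepsilon_i}(\mu_{\varepsilon_i}-\mu_0).$$
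For $|X|\le\ell$, the function $(\hat\mu_\varepsilon(X)-\hat\mu_0(X))/\varepsilon$ is a polynomial of degree less than $\ell$. Hence $\hat v(X)=0$.

The absolute values of the coefficients in $v$ sum to at most $10QN=160\ell N$. If $\|F\|_\infty\le1$, then orthogonality, Parseval's identity and (15) give
$$\bigl(\mathbb E_{\rm labels}\langle F,v\rangle^2\bigr)^{1/2}\le160\,\ell N\,2^{-\ell}\le\frac1{n+1}.$$

By Auerbach's lemma, $\mathcal V$ has a basis $(F_i)$ with $\|F_i\|_\infty=1$ in which every $F\in\mathcal V$ has coordinates bounded by $\|F\|_\infty$. Fix labels for which $\sum_i|\langle F_i,v\rangle|\le1$. The functional $F\mapsto\langle F,v\rangle$ then has norm at most one on $\mathcal V$. By the Hahn–Banach theorem, it agrees on $\mathcal V$ with a signed measure $\zeta=\zeta^+-\zeta^-$ of total variation norm at most one.

Write $v=v_1-v_2$, where $v_1$ collects the multiples of the measures $\mu_\varepsilon$ that have positive coefficients, and $v_2$ those with negative coefficients. Set
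$$W^+=v_1+\zeta^-,\qquad W^-=v_2+\zeta^+ .$$
Their difference $v-\zeta$ vanishes on $\mathcal V$, so they have the same budget and the same $z(T)$.

*The design $W^-$ is uninformative.* Apply Lemma 1(a) with $U=(\gamma_\theta,\eta_\theta)$, which has entropy at most $\log(2Q)$. Given $U$, a measurement drawn from $\mu_0$ carries no information.

Under $\mu_\varepsilon$, a label class is selected for flips with probability $1/Q$, and its flipped fraction then has mean $\varepsilon$. By concavity of the binary entropy, such a measurement carries conditional information at most $Q^{-1}\varepsilon\log(e/\varepsilon)$ on average. The measure $\zeta^+$ contributes at most $\log2$. Since $\mu_{\varepsilon_0}$ does not occur in $v_2$,
$$J_{\rm EIG}(W^-)\le\log(4Q)+\sum_{i=1}^\ell|\beta_i|\log\frac e{\varepsilon_i}\le\log(64\ell)+4\log(4e\ell^4)\le17\log\ell+14 .$$

*The design $W^+$ is informative.* Since $W^+\ge QN\mu_{1/N}$, it suffices by thinning to consider the latter design. Attach to each measurement the variables $(\sigma,i_0,\xi)$ that generated its pattern $s$. They can be sampled given $s$, so they add no information about $\theta$.

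Given $U$, each measurement now reveals $\xi_\theta$. The number of measurements with $\xi_\theta=-1$ is Poisson with mean one. If there is such a measurement, choose one uniformly. The set $\{k:\xi_k=-1\}$ contains $\theta$ and has conditional expected size at most two. Therefore
$$H(\theta\mid Y,U)\le e^{-1}\log N+\log2 .$$
The claim follows from $I(\theta;Y)\ge\log N-H(\theta\mid Y,U)-\log(2Q)$. ∎

*Proof of Part 2.* First consider a uniform prior on $P$ nodes, with repetitions allowed. Extend $\mathcal E$ to nonnegative vectors by
$$\mathcal E(\rho)=\int\min_{y\ge0}\sum_k\rho_k\,\delta(p_k,y)\,d\Lambda .$$
This function is nondecreasing, concave and positively homogeneous. Put $\tau=1/(16P^2)$, and use as states the values of $\mathcal E$ on $\{0,\tau,\dots,1\}^P$. Each is time-additive. Define
$$\Phi=\inf_U\bigl\{I(\theta;U)+2\,\mathbb E\,\mathcal E(\lfloor\rho_U\rfloor_\tau)\bigr\}.$$
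The infimum is over variables $U$ whose posteriors have entries in $\{0\}\cup[\tau,1]$, and $\lfloor\cdot\rfloor_\tau$ rounds entries down to multiples of $\tau$. Since $2\lfloor\rho_U\rfloor_\tau\ge\rho_U$, Lemma 1(a) gives $\Phi\ge I$.

For the other direction, take $U=(Z,S)$, where $S=\theta$ if $\rho_Z(\theta)<\tau$ and $S=0$ otherwise. This $U$ is admissible. Concavity and Lemma 1(b) give $\mathbb E\,\mathcal E(\rho_U)\le I$.

For $x<\tau$ we have $x(1+\log(1/x))\le2\sqrt x\le1/(2P)$. Hence
$$x(1+\log(1/x))\le\frac1P-x(1+\log(1/x))\le\delta(x,1/P).$$
Lemma 3(d) now gives $H(S\mid Z)\le I$. Thus $I(\theta;U)\le2I$ and $\Phi\le4I$.

For general $N$, map $[P]^\Gamma$ onto $[N]$ with fibres whose sizes differ by at most one. Let $X$ be uniform on $[P]^\Gamma$, and let its image be the parameter. The induced prior is pointwise within a factor two of $m$. The formula $I=\min_q\sum_km_k\,\mathrm{KL}(\mathbb P_{Y\mid k}\|q)$ shows that its information $I'=I(X;Y)$ lies in $[I/2,2I]$. The coordinates of $X$ are independent, so the chain rule gives
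$$I'\le\sum_{i=1}^\Gamma I(X_i;Y\mid X_{-i})\le\Gamma I' .$$
Each summand is an average of informations for uniform priors on axis-parallel lines of $P$ points. There are $\Gamma P^{\Gamma-1}\le\Gamma N$ lines. Replacing the information of each line by its $\Phi$, and doubling the sum, gives ratio $16\Gamma$. ∎

*Proof of the consequences.* A criterion with ratio $\alpha\ge1$ takes the same value on $w^+$ and $w^-$. Part 1 therefore implies
$$\alpha\,(18\log\ell+19)\ge(1-e^{-1})\log N .$$
Since $\ell=O(\log(nN))$, this gives both lower bounds. For the upper bound, take $P=\lfloor\sqrt{\log n}\rfloor$ in Part 2. For large $N$ and $n\ge N^3$, we have $\Gamma N\le n^{2/3}$ and $(16P^2+1)^P\le n^{1/3}$. ∎

**Remark 1 (Scope of the lower bound).** Part 1 concerns relaxed designs, which are the points at which a gradient-based solver evaluates its objective. It makes no claim about criteria that need only be accurate at binary designs. The observation function can also be taken locally constant along the reference trajectory during the windows. The Fisher matrix then vanishes, and the Gaussian tilting surrogate of [1] reduces to the instantaneous one. The lower bound thus applies to both surrogates of [1].

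## 5 Adjoint-compatible optimal control formulation

Let $\Phi$ be the function of the terminal losses defined by (5), with $M=\lceil B\rceil+2$. The design problem has the Mayer form
$$\begin{aligned}
\max_{u,w}\quad&\Phi(L(T))\\
\text{subject to}\quad&\dot x_k=f(x_k,u,\theta_k,t),\quad x_k(0)=x_0,\quad k\in[N],\\
&\text{the equations (3) for all scenarios},\\
&(w,u)\in\mathcal D,
\end{aligned}\tag{16}$$
where $\mathcal D$ encodes any control, state and budget constraints.

**Corollary 1 (Efficiency).** Every global maximizer $(\hat w,\hat u)$ of (16) satisfies
$$J_{\rm EIG}(\hat w,\hat u)\ge\frac1{87}\sup_{\mathcal D}J_{\rm EIG}.$$

*Proof.* For each $(w,u)\in\mathcal D$, Theorem 1 gives
$$J_{\rm EIG}(w,u)\le J_M(w,u)\le J_M(\hat w,\hat u)\le87J_{\rm EIG}(\hat w,\hat u).\qquad∎$$

**Remark 2 (Regularity).** The right side of (3) is linear in $w$ and integrates over only one measurement at a time. It is locally Lipschitz in the auxiliary states, by (4) and the bound $\nu_k^j\ge2^{-M}m_k$.

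It is also locally Lipschitz in the trajectories whenever $x\mapsto\sqrt{p_d(\cdot\mid x)}$ is locally Lipschitz into $L^2(dy)$. Indeed, each integrand has gradient $O(|\sqrt p|)$ as a function of $(\sqrt{p_k})_k$, and the Cauchy–Schwarz inequality applies.

By (6), $\Phi$ is concave and $1$-Lipschitz in the maximum norm. Any optimal joint law of $(\theta,U)$ provides a supergradient, which serves as the terminal condition for the adjoint of $L$.

## 6 Conclusion

The EIG of a node prior can be approximated within a universal constant by a deterministic system of auxiliary differential equations, with no assumption on the likelihood or the budget. For equal weights, $N^{O(\log N)}$ states suffice when the accumulated information is used to tilt the prior. Without feedback, $\exp(N^{\Omega(1)})$ states are necessary. This gives a worst-case justification for the tilting idea of [1], although the tilt used here is driven by likelihood ratios between nodes rather than by a Fisher matrix.

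Two questions remain open. One is whether polynomially many states with feedback can achieve a constant ratio. The other is how small that constant can be.

## A Technical Lemmas

**Lemma 3.** Let $x,y,x',y'\ge0$.

(a) $\delta(x,y)\ge(\sqrt x-\sqrt y)^2$. If $x\le4y$, then $\delta(x,y)\le3(\sqrt x-\sqrt y)^2$.

(b) $(x-2y)_+\le2(\sqrt x-\sqrt y)^2$.

(c) $\delta$ is positively homogeneous, and $\delta(x+x',y+y')\le\delta(x,y)+\delta(x',y')$.

(d) If $\theta\sim\rho$, $X\subset[N]$ and $S=\theta\,\mathbf 1\{\theta\in X\}$, then $H(S)\le\sum_{k\in X}\rho_k(1+\log(1/\rho_k))$.

(e) $x\log(y/x)\le x+\delta(x,y)$.

*Proof.* Boundary cases follow by taking limits. Put $t=\sqrt{x/y}$, so that $\delta(x,y)=y(2t^2\log t-t^2+1)$.

The first bound in (a) follows from $\log t\ge1-1/t$. For $t\le1$, the inequality $\log t\le t-1$ gives $\delta\le y(t-1)^2(2t+1)$. For $1\le t\le2$, the inequality $\log t\le(t-1/t)/2$ gives $\delta\le y(t-1)^2(t+1)$. This proves the second bound.

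Part (b) reduces to $(t-2)^2\ge0$, and (c) is the log-sum inequality. For (d), use $-(1-\rho(X))\log(1-\rho(X))\le\rho(X)$. Part (e) is the inequality $2\log(y/x)\le y/x$. ∎

**Lemma 4 (Stable extrapolation).** For every $\ell\ge1$ there are weights $\beta_1,\dots,\beta_\ell$ with $\sum_i|\beta_i|\le4$ such that
$$F(x)=\sum_{i=1}^\ell\beta_i\,F(x+h\,i^4)$$
for all $x\in\mathbb R$, $h>0$ and polynomials $F$ of degree less than $\ell$.

*Proof.* Lagrange interpolation gives $\beta_i=\prod_{j\ne i}j^4/(j^4-i^4)$. Factor $j^4-i^4=(j^2-i^2)(j^2+i^2)$. Then
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le2,\qquad \prod_{j\ne i}\frac{j^2}{j^2+i^2}\le2^{-(i-1)}.$$
Hence $|\beta_i|\le2^{2-i}$. ∎
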